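\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mbox{$\sup {\rm C}$}}
\newcommand{\suptwoCC}{\mbox{$\sup {\rm 2cC}$}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE \bf Decentralized Supervisory Control of Prefix-Closed Languages by Top-Down Coordination: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Komenda and Masopust on decentralized control with communicating supervisors. For a prefix-closed, two-level conditionally decomposable specification, their top-down synthesis yields a controllable sublanguage, which is coobservable if every agent may disable the controllable events that it observes or receives. Under observer and output control consistency assumptions, and a controllability condition on the coordinators, it is the supremal two-level conditionally controllable sublanguage. Our proof handles all group coordinators at once and needs only two elementary lemmas. It uses the controllability condition in a form that is also necessary. An example illustrates the argument.
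\end{abstract}

\section{Introduction}
In decentralized supervisory control, several agents with partial observations act on one plant. They can achieve a specification exactly when it is controllable and {\em coobservable\/}~\cite{RW92}. If coobservability fails, one can change the way their decisions are combined~\cite{YL02}, or let them exchange observations~\cite{BL00}.

Coordination control~\cite{KMvS14} organizes such an exchange through a coordinator, and its multilevel version~\cite{KMvS13} has one coordinator for each group of subsystems. Building on~\cite{KM13}, Komenda and Masopust~\cite{KM14} applied the multilevel version to decentralized control. Their main result~\cite[Theorem~20]{KM14} concerns prefix-closed, two-level conditionally decomposable specifications. It states that a product $M$ of locally computed languages is controllable and coobservable and, under further conditions on the coordinators, optimal within the architecture.

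The proof in~\cite{KM14} follows the hierarchy. It forms one language per group, shows that each is conditionally controllable, and then proves a composition lemma for these languages. It rests on ten auxiliary statements, five of which are quoted from other works. Later papers add partial observations~\cite{acc2015} and a posteriori supervisors~\cite{combined}, and are again formulated in terms of group languages. The extended version~\cite{KM15} of~\cite{KM14} obtains controllability and coobservability from local languages directly, but it compares the result with the centralized optimum, which is a different question.

In this paper the group languages and their composition are dispensed with. We use a single language $N$ over the events of all coordinators. A word of $N$ becomes a word of $M$ when each agent inserts its private events, and the only nontrivial step of the proof is to extend one word of $N$ by uncontrollable events. No formula for the projection of a product is needed, and no result is imported. The argument also avoids an identity used in~\cite{KM14} that can fail (Remark~\ref{gap}). Under the observer and output control consistency assumptions of~\cite{KM14}, it shows that $M$ is the supremal two-level conditionally controllable sublanguage if and only if $N$ is controllable with respect to the product of the coordinators.

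The elementary ingredients are known. Lemma~\ref{cascade} combines an observation from~\cite{relaxed} with the upper-bound argument of~\cite[Theorem~4]{maxperm}, and that theorem has our condition on $N$ in the case of one coordinator. Lemma~\ref{exchange} is a special case, stated for words, of the distributivity of projections over products~\cite{FLT}. Observers and output control consistency are used as is customary in hierarchical control~\cite{ZW90,WW96,FLT}. Deriving coobservability from a product form is the idea of~\cite{KM13,KM15}. Our contribution is the shorter route through $N$.

\section{Basic notions of multilevel coordination control}\label{sec:basic}
All languages are prefix-closed, and $\overline{X}$ is the set of prefixes of words of $X$. We fix a finite alphabet $A$ and a set $A_u\subseteq A$ of uncontrollable events. The {\em projection\/} $P_B$ erases from a word all events outside $B$. The projection to an alphabet named $A_x$ is written $P_x$.

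Each language $X$ comes with an alphabet $B$. We say that $s\in A^*$ {\em satisfies\/} $X$, and write $s\models X$, if $P_B(s)\in X$. The {\em synchronous product\/} $X\| Y$ consists of the words over the union of the two alphabets that satisfy both $X$ and $Y$.

For $X,Y\subseteq B^*$, the language $X$ is {\em controllable\/} with respect to $Y$ if $X(A_u\cap B)\cap Y\subseteq X$. Events outside $B$ do not affect satisfaction, so this is equivalent to
\begin{equation}\label{ctrl}
  s\models X \ \text{ and }\ su\models Y \quad\Longrightarrow\quad su\models X
\end{equation}
for all $s\in A^*$ and $u\in A_u$. By induction, (\ref{ctrl}) then holds for all words $u\in A_u^*$. Controllability is preserved by shrinking $Y$ and by taking unions of languages $X$. Hence $X\cap Y$ has a largest sublanguage controllable with respect to $Y$, denoted by $\supC(X,Y)$.

The projection $P_B$ is a {\em $Y$-observer\/}~\cite{WW96} if, whenever $s\in Y$ and $P_B(s)t\in P_B(Y)$, there is a word $v$ with $sv\in Y$ and $P_B(v)=t$. It is {\em output control consistent\/} (OCC) for $Y$~\cite{ZW90} if $swu\in Y$, $P_B(w)=\eps$, and $u\in B\cap A_u$ imply $w\in A_u^*$.

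We use the architecture of~\cite{KM14}. Let $A=\bigcup_{i=1}^n A_i$, let the agents $1,\dots,n$ be partitioned into groups $I_1,\dots,I_m$, and put $A_{I_j}=\bigcup_{i\in I_j}A_i$. The high-level alphabet $A_k\subseteq A$ contains every event shared by two groups. The coordinator alphabet $A_{k_j}$ contains every event shared by two agents of $I_j$, and
\[
  A_k\subseteq A_{k_j}\subseteq A_{I_j+k}:=A_{I_j}\cup A_k\,.
\]
It follows that
\begin{equation}\label{disjoint}
  A_{k_j}\cap A_{k_l}=A_k \qquad\text{for } j\neq l\,.
\end{equation}
We write $A_{i+k_j}=A_i\cup A_{k_j}$, and this subscript always presumes $i\in I_j$. The events of $A_i\setminus A_{k_j}$ are {\em private\/} to agent $i$. They belong to no other agent and to no coordinator.

Agent $i$ has a local plant $L_i\subseteq A_i^*$. The coordinator of group $I_j$ has the language $L_{k_j}=\|_{i=1}^n P_{k_j}(L_i)$, where the $i$-th factor is over $A_i\cap A_{k_j}$. Thus every word of $\|_{i=1}^n L_i$ satisfies every $L_{k_j}$.

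\begin{definition}[\cite{KMvS13,KM14}]
A language $K\subseteq A^*$ is {\em two-level conditionally decomposable\/} if $K=\|_{j=1}^m P_{I_j+k}(K)$ and $P_{I_j+k}(K)=\|_{i\in I_j}P_{i+k_j}(K)$ for all $j$.
\end{definition}

\begin{definition}[\cite{KMvS13,KM14}]
A language $X\subseteq\|_{i=1}^n L_i$ is {\em two-level conditionally controllable\/} if, for all $j$ and all $i\in I_j$,
\begin{itemize}
  \item[(C1)] $P_{k_j}(X)$ is controllable with respect to $L_{k_j}$, and
  \item[(C2)] $P_{i+k_j}(X)$ is controllable with respect to $L_i\| P_{k_j}(X)$.
\end{itemize}
\end{definition}

We write $X=\suptwoCC(K)$ if $X$ is a two-level conditionally controllable sublanguage of $K$ that contains all the others. We will not need to know in advance that such a language exists.

\section{Constructive results for two levels of coordination}\label{sec:constr}
Let $K\subseteq\|_{i=1}^n L_i$. The top-down synthesis of~\cite{KM14} computes
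\begin{equation}\label{synthesis}
\begin{aligned}
  C_{k_j}   &= \supC(P_{k_j}(K),\,L_{k_j})\,,\\
  C_{i+k_j} &= \supC(P_{i+k_j}(K),\,L_i\| C_{k_j})\,,\\
  M         &= \|_{j=1}^m\,\|_{i\in I_j}\, C_{i+k_j}\,.
\end{aligned}
\end{equation}
The coordinator behavior on which the agents agree is
\begin{equation}\label{defN}
  N_j=\bigcap\nolimits_{i\in I_j}P_{k_j}(C_{i+k_j})\,,\qquad N=\|_{j=1}^m N_j\,.
\end{equation}
Directly from the definitions,
\begin{equation}\label{chain}
  P_{k_j}(M)\subseteq N_j\subseteq C_{k_j}\subseteq P_{k_j}(K)\subseteq L_{k_j}\,.
\end{equation}

The first lemma concerns one agent and its coordinator.

\begin{lem}\label{cascade}
Let $Y\subseteq P_{k_j}(K)$ be controllable with respect to $L_{k_j}$, and let $Z\subseteq P_{i+k_j}(K)\cap(L_i\| Y)$ be controllable with respect to $L_i\| Y$. Then $Z$ is controllable with respect to $L_i\| L_{k_j}$, and $Z\subseteq C_{i+k_j}$.
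\end{lem}
\begin{proof}
Let $s\models Z$, $u\in A_u$, and $su\models L_i\| L_{k_j}$. Then $s\models Y$, so $su\models Y$, and so $su\models Z$. This is the first claim. Since $Y\subseteq C_{k_j}\subseteq L_{k_j}$, the language $Z$ is contained in $L_i\| C_{k_j}$ and controllable with respect to it. Hence $Z\subseteq C_{i+k_j}$.
\end{proof}

The second lemma says that an agent can rewrite its private events without anybody else noticing.

\begin{lem}\label{exchange}
(a) Let $i\in I_j$, and let $s,t\in A^*$ with $P_{k_j}(s)=P_{k_j}(t)$. Then some word $s'$ has $P_{i+k_j}(s')=P_{i+k_j}(t)$ and has the same projection as $s$ to every $A_{k_l}$ and to every $A_{i'+k_l}$ with $i'\neq i$.

(b) If $s\models N$, then $s\models P_{k_j}(M)$ for all $j$.
\end{lem}
\begin{proof}
(a) Write $P_{i+k_j}(t)=v_0a_1v_1\cdots a_pv_p$, where $a_1\cdots a_p=P_{k_j}(s)$ and the words $v_q$ consist of private events of $i$. Erase the private events of $i$ from $s$, put $v_0$ in front, and insert $v_q$ after the $q$-th occurrence of an event of $A_{k_j}$. Only private events of $i$ have been touched.

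(b) For each group $I_l$ and each $i\in I_l$, definition~(\ref{defN}) provides $t\in C_{i+k_l}$ with $P_{k_l}(t)=P_{k_l}(s)$. Applying (a) once for each agent turns $s$ into a word of $M$ and changes no projection to a coordinator alphabet.
\end{proof}

\begin{theorem}\label{construction}
Let $K\subseteq\|_{i=1}^n L_i$ be two-level conditionally decomposable.
\begin{enumerate}
  \item $M$ is a sublanguage of $K$, is controllable with respect to $\|_{i=1}^n L_i$, and contains every two-level conditionally controllable sublanguage of $K$.
  \item Let $P_k$ be an $L_{k_j}$-observer and OCC for $L_{k_j}$, for all $j$. Then $M=\suptwoCC(K)$ if and only if $N$ is controllable with respect to $\|_{j=1}^m L_{k_j}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By decomposability, $M\subseteq\|_{j}\|_{i\in I_j}P_{i+k_j}(K)=K$. Let $s\in M$, $u\in A_u$, and $su\in\|_{i=1}^nL_i$. Then $su$ satisfies every $L_i\| L_{k_j}$. By Lemma~\ref{cascade} with $Y=C_{k_j}$ and $Z=C_{i+k_j}$, it satisfies every $C_{i+k_j}$, so $su\in M$. If $X\subseteq K$ is two-level conditionally controllable, the same lemma with $Y=P_{k_j}(X)$ and $Z=P_{i+k_j}(X)$ gives $P_{i+k_j}(X)\subseteq C_{i+k_j}$ for every agent, so $X\subseteq M$.

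2) Assume that $N$ is controllable. By 1), it suffices to verify (C1) and (C2) for $M$.

For (C1), let $s\in M$, $u\in A_u\cap A_{k_j}$, and $su\models L_{k_j}$. By~(\ref{chain}), $s$ satisfies $N$, $C_{k_j}$, and every $L_{k_l}$. It is enough to find a word $w\in(A_u\setminus A_{k_j})^*$ such that
\begin{equation}\label{extend}
  swu\models L_{k_l}\qquad\text{for all } l\,.
\end{equation}
Indeed, controllability of $N$ then gives $swu\models N$, and Lemma~\ref{exchange}(b) gives $P_{k_j}(s)u=P_{k_j}(swu)\in P_{k_j}(M)$.

If $u\notin A_k$, then no other coordinator sees $u$, by~(\ref{disjoint}), and $w=\eps$ will do. Let $u\in A_k$. Controllability of $C_{k_j}$ gives $su\models C_{k_j}$, so projecting~(\ref{chain}) to $A_k$ yields
\begin{equation}\label{cross}
  P_k(s)u\in P_k(K)\subseteq P_k(L_{k_l})\qquad\text{for all } l\,.
\end{equation}
For each $l\neq j$, the observer property and prefix-closedness provide $w_l\in(A_{k_l}\setminus A_k)^*$ with $P_{k_l}(s)w_lu\in L_{k_l}$. By OCC, $w_l\in A_u^*$. By~(\ref{disjoint}), no coordinator other than the $l$-th sees an event of $w_l$. Hence the concatenation $w$ of the words $w_l$, in any order, satisfies~(\ref{extend}).

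For (C2), let $s\in M$, $u\in A_u$, and $su\models L_i\| P_{k_j}(M)$. By~(\ref{chain}), $su\models L_i\| C_{k_j}$, and therefore $su\models C_{i+k_j}$. Choose $r\in M$ with $P_{k_j}(r)=P_{k_j}(su)$. Lemma~\ref{exchange}(a) turns $r$ into a word $r'$ with $P_{i+k_j}(r')=P_{i+k_j}(su)\in C_{i+k_j}$ that still satisfies the other factors of $M$. Thus $r'\in M$ and $su\models P_{i+k_j}(M)$.

Conversely, assume that $M$ satisfies (C1). Let $s\models N$, $u\in A_u$, and $su\models L_{k_j}$ for all $j$. By Lemma~\ref{exchange}(b) and (C1), $su\models P_{k_j}(M)$ for all $j$. Hence $su\models N$ by~(\ref{chain}).
\end{proof}

\begin{rem}\label{gap}
In the place of~(\ref{cross}), the proof of~\cite[Lemma~9]{KM14} uses the identity $L_{k_j}\| P_k(L_{k_l})=L_{k_j}$, which does not follow from the hypotheses of the theorem. Take the groups $\{1,2\}$ and $\{3,4\}$ with $A_1=\{a\}$, $A_2=\{c\}$, $A_3=\{a,b\}$, and $A_4=\{b,c\}$. Let $A_k=A_{k_1}=\{a,c\}$, $A_{k_2}=A$, $A_u=\emptyset$, $K=\overline{\{abc\}}$, and $L_i=P_i(K)$. All hypotheses hold, but $ca$ belongs to $L_{k_1}$ and not to $P_k(L_{k_2})=\overline{\{ac\}}$. Step~(\ref{cross}) avoids comparing two coordinators by passing through $K$.
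\end{rem}

\section{Decentralized control with communicating supervisors}\label{sec:dec}
We now apply Theorem~\ref{construction} to a plant that has no product structure.

\subsection{The decentralized problem}
Let $L\subseteq\Sigma^*$ be the plant language. Agent $i$ observes the events of $\Sigma_{o,i}$ and controls those of $\Sigma_{c,i}$. Put $\Sigma_c=\bigcup_{i=1}^n\Sigma_{c,i}$. As in~\cite{KM14}, set
\[
  A_i=\Sigma_{o,i}\,,\qquad A_u=A\setminus\Sigma_c\,,\qquad L_i=P_i(L)\,,
\]
where $A=\bigcup_{i=1}^nA_i\subseteq\Sigma$. Groups and coordinator alphabets are chosen as in Section~\ref{sec:basic}. With communication, agent $i\in I_j$ observes $A_{i+k_j}$, and it may disable the controllable events that it observes:
\begin{equation}\label{authority}
  A_{i+k_j}\cap\Sigma_c\subseteq\Sigma_{c,i}\,.
\end{equation}

\begin{definition}[\cite{RW92}]
A language $X\subseteq L$ is {\em coobservable\/} with respect to $L$ and the alphabets $A_{i+k_j}$ if the following holds. Whenever $s\in X$, $a\in\Sigma_c$, and $sa\in L\setminus X$, there is an agent $i$ with $a\in\Sigma_{c,i}$ such that $P_{i+k_j}(s')=P_{i+k_j}(s)$ implies $s'a\notin X$.
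\end{definition}

\begin{rem}
Condition~(\ref{authority}) is not repeated in the statement of~\cite[Theorem~20]{KM14}. It is the hypothesis of Theorem~18 of that paper, which is applied there to the alphabets $A_{i+k_j}$, and it cannot be omitted. Take one group with $A_1=\Sigma_{c,1}=A_{k_1}=\{a\}$ and $A_2=\Sigma_{c,2}=\{b\}$. Let $L=\overline{\{ab,ba\}}$ and $K=L\setminus\{ba\}$. Then $M=K$ is not coobservable, because the only agent that controls $a$ cannot tell $b$ from $\eps$.
\end{rem}

\subsection{Controllable and coobservable sublanguages from two-level coordination}
The following is the main theorem of~\cite{KM14}, with a converse added.

\begin{theorem}\label{main}
Let $K\subseteq L$ be prefix-closed languages, let $K$ be two-level conditionally decomposable, and assume~(\ref{authority}). Define $M$ and $N$ by~(\ref{synthesis}) and~(\ref{defN}). Then $M\subseteq K$, the language $M$ is controllable with respect to $L$ and $A_u$, that is, $MA_u\cap L\subseteq M$, and $M$ is coobservable with respect to $L$ and the alphabets $A_{i+k_j}$.

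If, moreover, $P_k$ is an $L_{k_j}$-observer and OCC for $L_{k_j}$ for all $j$, then $M=\suptwoCC(K)$ if and only if $N$ is controllable with respect to $\|_{j=1}^mL_{k_j}$.
\end{theorem}
\begin{proof}
Since $K\subseteq L\cap A^*\subseteq\|_{i=1}^nL_i$, Theorem~\ref{construction} gives everything except coobservability. Let $s\in M$, $a\in\Sigma_c$, and $sa\in L\setminus M$. If $a\notin A$, then $a$ occurs in no word of $M$, and any agent that controls $a$ will do. Otherwise some factor $C_{i+k_j}$ of $M$ is satisfied by $s$ and not by $sa$. Then $a\in A_{i+k_j}$, so $a\in\Sigma_{c,i}$ by~(\ref{authority}). If $P_{i+k_j}(s')=P_{i+k_j}(s)$, then $P_{i+k_j}(s'a)=P_{i+k_j}(sa)\notin C_{i+k_j}$, and so $s'a\notin M$.
\end{proof}

\begin{rem}
The hypotheses of~\cite{KM14} imply our condition on $N$. Theorem~14 of that paper assumes that each $N_j$ is controllable with respect to $L_{k_j}$, and then~(\ref{ctrl}) holds for $N$ factor by factor. Its Theorem~20 asks that $N$ be controllable with respect to $L_{k_j}$ and $A_u\cap A_{k_j}$, although the two languages have different alphabets. One may read this as the hypothesis of Theorem~14, or as our condition. One may also, for every $j$, project $N$ to $A_{k_j}$ or lift $L_{k_j}$ to the alphabet of $N$. On each reading, if $s\models N$, $u\in A_u$, and $su$ satisfies all $L_{k_j}$, then $su$ satisfies all $N_j$. Theorem~\ref{main} therefore covers all of them.
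\end{rem}

Lemma~\ref{cascade} also shows directly that the architecture can achieve nothing larger than $M$. Suppose that a supervised coordinator stays within $P_{k_j}(K)$ and that a supervised agent of its group stays within $P_{i+k_j}(K)$. Their closed-loop languages are then a pair $Y,Z$ as in the lemma. If this holds for all agents, the overall closed loop lies in $M$.

\subsection{Example}
Consider two groups of one agent each, with
\[
  A_1=\{a,b,c,x,z,v_1\}\,,\qquad A_2=\{a,b,x,y,v_2\}\,.
\]
The events $a,b,c$ are controllable by the agents that observe them, and the others are uncontrollable. Let $A_k=\{a,b,x\}$, $A_{k_1}=A_k\cup\{z\}$, $A_{k_2}=A_k\cup\{y\}$, and
\[
  K=\overline{\{acz,\,byx\}}\,,\qquad L=K\cup\{aczv_1,\,av_2\}\,.
\]
Then $K=P_1(K)\| P_2(K)$ is two-level conditionally decomposable, and
\[
  C_{k_1}=L_{k_1}=\overline{\{az,\,bx\}}\,,\qquad C_{k_2}=L_{k_2}=\overline{\{a,\,byx\}}\,.
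\]
The projection $P_k$ is an observer and OCC for both coordinators. Agent~1 has to disable $c$ and agent~2 has to disable $a$, so
\[
  N_1=C_{1+k_1}=\overline{\{a,\,bx\}}\,,\qquad N_2=C_{2+k_2}=\overline{\{byx\}}\,.
\]

The language $N_1$ is not controllable with respect to $L_{k_1}$, because of the word $az$. The group-by-group condition of~\cite[Theorem~14]{KM14} thus fails. However, $N=\overline{\{byx\}}$ is controllable with respect to $L_{k_1}\| L_{k_2}=\overline{\{az,\,byx\}}$. By Theorem~\ref{main}, $M=\overline{\{byx\}}$ is controllable, coobservable, and equal to $\suptwoCC(K)$. In the proof of (C1) with $j=1$, $s=b$, and $u=x$, the inserted word is $w=y$.

\section{Concluding remarks}
For prefix-closed languages, the theorem of Komenda and Masopust can be proved without solving a coordination problem for each group. The observer and OCC assumptions are used once, to lead the other coordinators to a shared uncontrollable event. Under these assumptions, controllability of $N$ is exactly the condition for the top-down synthesis to return the supremal two-level conditionally controllable sublanguage. As in~\cite{KM14}, blocking has not been considered, and optimality is relative to the coordination architecture.

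\end{document}
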